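\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\newcommand{\off}{\mathrm{off}}
\newcommand{\opn}[1]{{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}}
\newcommand{\hJ}{\widehat{J}_M}
\newcommand{\hR}{\widehat{\Sigma}_R}
\newcommand{\Sn}{\widehat{\Sigma}^n}
\newcommand{\cB}{\mathcal{B}}

\title{High-Dimensional Covariance Decomposition:\\ A Short Proof of Consistency in Both Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A dense covariance matrix can have a short description as the difference of a Markov component, whose inverse is sparse, and a sparse residual. Janzamin and Anandkumar showed that a convex program recovers both components, with their supports and signs, from $n=\Omega(d^2\log p)$ Gaussian samples, where $p$ is the dimension and $d$ is the maximum degree of the Markov graph. We give a short, self-contained proof of this theorem, with no loss in the constants. We minimize the penalized likelihood over a small box around the true Markov model. A Newton step from the minimizer stays in the box, and so the step must be zero. This observation replaces the fixed point argument behind the original analysis. The proof also needs no matrix series, coercivity argument or minimax exchange. It shows in addition that the incoherence and eigenvalue assumptions can be weakened.
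\end{abstract}

\section{Introduction}

When the variables outnumber the samples, a covariance matrix can be estimated only under structural assumptions. Two common ones are sparsity of the matrix, which gives an \emph{independence} model, and sparsity of its inverse, which gives a \emph{Markov} model. Janzamin and Anandkumar~\cite{JA12,JA14} combined them in the decomposition
\begin{equation}\label{eq:model}
\Sigma^*={J_M^*}^{-1}-\Sigma_R^*,
\end{equation}
where both $J_M^*$ and $\Sigma_R^*$ are sparse. Their estimator is the $\ell_1$-penalized maximum likelihood estimator with a cap on the off-diagonal entries. Their main result~\cite[Theorem~2]{JA14}\footnote{Results of~\cite{JA14} are numbered as in the arXiv version.} gives entrywise error bounds and sign consistency in both domains from $n=\Omega(d^2\log p)$ samples.

The difficult part of such a result is \emph{localization}. Once the estimate is known to be sparse and entrywise close to $J_M^*$, its optimality equations are nearly linear and easy to analyze. But entrywise closeness is what one is trying to prove. The usual convexity argument localizes in the Frobenius norm, which is too weak when $p\gg n$. The analysis in~\cite{JA14} therefore appeals to the fixed point argument of~\cite{RWRY}. In this paper, we show that convexity alone gives entrywise localization.

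\subsection*{Summary of Contributions}

We prove the theorem of~\cite{JA14} in its non-asymptotic form, with three simplifications.

The first and main one concerns localization. The original route sets up an auxiliary program on an unbounded set, shows that it has a unique solution, and locates that solution by Brouwer's theorem. We instead minimize over a compact box whose radius is the desired error bound, so that existence and the bound hold by construction. A single test point, the Newton step, shows that the walls of the box play no role in the optimality condition.

Second, we write the linearization error of the matrix inverse in closed form, as a positive semidefinite matrix. Its size is then bounded in one line, without a series expansion. Its sign makes a separate spectral analysis of the estimated Markov covariance unnecessary.

Third, one weak duality inequality proves optimality and uniqueness for the primal and dual programs together. We do not have to derive one program from the other, or to identify the residual with Lagrange multipliers.

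No lemma of~\cite{JA14} or~\cite{RWRY} is assumed. Beyond linear algebra, we use the first-order condition for a convex minimum and the chi-square tail bound, both stated in Section~\ref{sec:prelim}.

\subsection{Related Works}

\paragraph{Witness Constructions:} Proving support recovery by exhibiting a solution with the right support is the primal-dual witness method~\cite{W09}, and our proof is of this type. The closest works are~\cite{RWRY}, on the graphical lasso, and~\cite{JA14}. From~\cite{JA14} we keep the partition of the entries into three sets, the values prescribed on two of them, and the block elimination in their Lemma~5, in terms of which the assumptions are stated. Their localization step, Lemma~7, is justified by reference to a modification of~\cite[Lemma~6]{RWRY}, where Brouwer's theorem is applied to a Newton map. We use the same kind of map, but evaluate it at only one point. Brouwer's theorem also appears in the analysis of related estimators, from~\cite{CPW} to the recent~\cite{ASR}.

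\paragraph{General Regularized Estimators:} The frameworks in~\cite{LST,LSRC,FKW} localize in the Euclidean norm. Their sample sizes consequently grow with the total number $k$ of nonzero parameters, which is at least $p$ for a precision matrix. For instance, \cite[Corollary~VI.4]{LSRC} requires $n\gg k^2\log p$, and that paper notes that guarantees in terms of the degree are outside its scope. These results do not give the theorem considered here.

\paragraph{Invariant Convex Sets:} In nonlinear analysis, it is a known principle that a minimizer over a convex set is a true critical point if a gradient step maps the set into itself. The hypothesis is called the Schauder invariance condition; see~\cite[Remark~2.1]{XQ}, where it is attributed to J.~Sun. A pointwise version is due to Moameni~\cite{M17}. Our localization step is a finite-dimensional instance of this principle, in the metric of the population Hessian. We are not aware of an earlier use of it in covariance estimation.

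\section{Preliminaries and Problem Statement}\label{sec:prelim}

\paragraph{Notation:} We write $\|U\|_\infty$ for the largest absolute entry of $U$, $\opn{U}_\infty$ for its largest absolute row sum, and $\opn{U}_2$ for its spectral norm. For symmetric $U$, we have $\opn{U}_2\le\opn{U}_\infty$. The sum and the maximum of the absolute off-diagonal entries are $\|U\|_{1,\off}$ and $\|U\|_{\infty,\off}$, and $\langle U,V\rangle=\sum_{i,j}U_{ij}V_{ij}$. For a set $T$ of index pairs, $U_T$ is the vector of entries of $U$ in $T$. Signs are taken entrywise, with $\sign(0)=0$. Empty blocks have norm zero, and an empty minimum is $+\infty$. All optimization variables are symmetric matrices, and $p\ge2$.

\subsection{Standard Facts}

\begin{itemize}
\item[(F.1)] Let $f$ be convex and differentiable on an open convex set containing a convex set $\cB$, and let $g$ be a finite convex function. If $x$ minimizes $f+g$ over $\cB$, then some $z\in\partial g(x)$ satisfies $\langle\nabla f(x)+z,\,y-x\rangle\ge0$ for all $y\in\cB$ \cite[Theorems~23.8 and~27.4]{Rock}.
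\item[(F.2)] For $0<t\le1$, we have $\mathbb{P}[\,|\chi^2_n/n-1|>t\,]\le2e^{-nt^2/8}$ \cite[Lemma~1, with $x=nt^2/8$]{LM}.
\end{itemize}
The subgradients of $\|\cdot\|_{1,\off}$ at $J$ are the symmetric matrices $Z$ with zero diagonal and $\|Z\|_\infty\le1$ such that $Z_{ij}=\sign(J_{ij})$ whenever $i\ne j$ and $J_{ij}\ne0$.

\subsection{Problem Statement}

We observe i.i.d.\ samples $x_{(1)},\dots,x_{(n)}$ from $\mathcal{N}(0,\Sigma^*)$ and form $\Sn:=\frac1n\sum_kx_{(k)}x_{(k)}^T$. The goal is to recover the two components in~\eqref{eq:model}, under the identifiability conditions of~\cite{JA14}:
\begin{itemize}
\item[(A.0)] $\Sigma^*\succ0$ and $J_M^*\succ0$.
\item[(A.1)] $\|J_M^*\|_{\infty,\off}\le\lambda^*$, where $\lambda^*>0$.
\item[(A.2)] $\Sigma_R^*$ has zero diagonal, and for $i\neq j$, $(\Sigma_R^*)_{ij}\ne0$ exactly when $|(J_M^*)_{ij}|=\lambda^*$.
\item[(A.3)] $(\Sigma_R^*)_{ij}(J_M^*)_{ij}\ge0$ for all $i,j$.
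\end{itemize}
Let $S_M$ be the support of $J_M^*$, including the diagonal, and let $d$ be the largest number of its elements in a row. Let $S_R\subset S_M$ be the support of $\Sigma_R^*$. The index pairs are partitioned into
\[
S:=S_M\setminus S_R,\qquad R:=S_R,\qquad N:=S_M^c.
\]
With $s:=\sign(\Sigma_R^*)$, the only properties of $\lambda^*$ that we use are
\begin{equation}\label{eq:clip}
\|J_M^*\|_{\infty,\off}\le\lambda^*,\qquad (J_M^*)_{ij}=\lambda^*s_{ij}\quad\text{for }(i,j)\in R.
\end{equation}
In particular, one may take $\lambda^*=\|J_M^*\|_{\infty,\off}$ below. We write $(J_M^*)_{\min}$ and $(\Sigma_R^*)_{\min}$ for the smallest absolute values of the nonzero entries of the two matrices.

\section{Sample Analysis of the Estimator}

\subsection{Optimization Program}

For parameters $\gamma,\lambda>0$, the primal program of~\cite{JA14} is
\begin{equation}\label{eq:primal}
\min_{J\succ0}\ F(J):=\langle\Sn,J\rangle-\log\det J+\gamma\|J\|_{1,\off}
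\qquad\text{s.t.}\quad\|J\|_{\infty,\off}\le\lambda,
\end{equation}
and the dual program is
\begin{equation}\label{eq:dual}
\begin{aligned}
\max_{\Sigma_M\succ0,\ \Sigma_R}\ \ &\log\det\Sigma_M-\lambda\|\Sigma_R\|_{1,\off}\\
\text{s.t.}\ \ &\|\Sigma_M-\Sigma_R-\Sn\|_{\infty,\off}\le\gamma,\qquad\Sigma_M-\Sigma_R\succ0,\\
&(\Sigma_M)_{ii}=\Sn_{ii},\quad(\Sigma_R)_{ii}=0\quad\text{for all }i.
\end{aligned}
\end{equation}

\subsection{Assumptions under Sample Statistics}

Let $\Sigma_M^*:={J_M^*}^{-1}$, and let $\Gamma:=\Sigma_M^*\otimes\Sigma_M^*\succ0$ be the matrix of the map $\Delta\mapsto\Sigma_M^*\Delta\Sigma_M^*$. We write $\Gamma_{SS}^{-1}$ for the inverse of the block $\Gamma_{SS}$. Define
\[
K_M:=\opn{\Sigma_M^*}_\infty,\qquad K_{SS}:=\opn{\Gamma_{SS}^{-1}}_\infty,\qquad K_{SR}:=\opn{\Gamma_{SS}^{-1}\Gamma_{SR}}_\infty,
\]
and, for $T\in\{R,N\}$,
\[
a_T:=\opn{\Gamma_{TS}\Gamma_{SS}^{-1}}_\infty,\qquad
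b_T:=\opn{\Gamma_{TR}-\Gamma_{TS}\Gamma_{SS}^{-1}\Gamma_{SR}}_\infty.
\]
The next two conditions are those of~\cite{JA14}.
\begin{itemize}
\item[(A.4)] \textbf{Mutual Incoherence}: $K_{SR}<1/4$, and $\max\{a_N,b_N\}\le1-\alpha$ for some $\alpha\in(0,1]$.
\item[(A.5)] \textbf{Covariance Control}: $K_{SS}\le\dfrac{(m-4)\alpha}{4(m-(m-1)\alpha)}$ for some $m>4$.
\end{itemize}
Fix $\tau>2$ and let $\sigma:=\max_i\Sigma^*_{ii}$. Take any $C_0>0$ with $C_0^2\log p\ge8\sigma^2\log(4p^\tau)$, for example $C_0=\sigma\sqrt{8(\tau+2)}$. Put $\delta:=C_0\sqrt{\log p/n}$ and
\begin{equation}\label{eq:tuning}
\gamma:=\frac m\alpha\,\delta,\qquad\eta:=\frac{2K_{SS}(\gamma+\delta)}{1-2K_{SR}}.
\end{equation}
The error bounds in the two domains will be $\eta$ and
\begin{equation}\label{eq:rho}
\rho:=(1+a_R)(\gamma+2\delta)+b_R\,\eta.
\end{equation}
Each of $\gamma,\eta,\rho$ is a constant multiple of $\sqrt{\log p/n}$. In particular, $L:=\eta/\delta$ does not depend on $n$. Our last condition is a weaker form of the corresponding one in~\cite{JA14}.
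\begin{itemize}
\item[(A.6)] \textbf{Eigenvalue Control}: $\lambda_{\min}(\Sigma^*)>d\,(K_M^2\eta+\rho)$.
\end{itemize}

\subsection{Guarantees and Main Results}

\begin{theorem}[Janzamin and Anandkumar]\label{thm:main}
Assume (A.0)--(A.6), take $\gamma$ and $\eta$ from~\eqref{eq:tuning}, and let $\lambda=\lambda^*+\eta$. Suppose that $(\Sigma_R^*)_{\min}>\rho$ and
\begin{equation}\label{eq:n}
n\ge C_0^2\,(K_ML+K_M^3L^2)^2\,d^2\log p.
\end{equation}
Then, with probability greater than $1-p^{2-\tau}$, the programs \eqref{eq:primal} and \eqref{eq:dual} have unique solutions $\hJ\succ0$ and $(\hJ^{-1},\hR)$, and:
\begin{itemize}
\item[a)] $\|\hJ-J_M^*\|_\infty\le\eta$ and $\|\hR-\Sigma_R^*\|_\infty\le\rho$.
\item[b)] $\sign(\hR)=\sign(\Sigma_R^*)$. In particular, the supports agree.
\item[c)] If also $(J_M^*)_{\min}>\eta$, then $\sign(\hJ)=\sign(J_M^*)$.
\end{itemize}
\end{theorem}

\begin{proof}See Appendix~\ref{app:main}.\end{proof}

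\noindent\textbf{Remarks:}
\begin{enumerate}
\item \textbf{Asymptotic form:} Both errors are $O(\sqrt{\log p/n})$ once $n=\Omega(d^2\log p)$. With the example value of $C_0$, the implied constants depend only on $K_M,K_{SS},\alpha,m,\tau$, because $\sigma\le K_M$, $a_R\le K_M^2K_{SS}$ and $b_R\le K_M^2(1+K_{SR})$.

\item \textbf{Comparison of constants:} The constants of~\cite[Theorem~2]{JA14}, including those in its eigenvalue condition, are fixed in Appendices~D and~E of that paper. Our $\delta,\gamma,\eta,\rho$ are their $\overline\delta_f,\gamma,\lambda_\delta,C_3\gamma$. Let $L_0:=4K_{SS}(1+m/\alpha)$, which exceeds $L$. Their sample size bound requires, for some $l>1$,
\[
d\delta K_ML_0\le1/l\qquad\text{and}\qquad d\delta K_M^3L_0^2\le1-1/l.
\]
Adding these gives~\eqref{eq:n}. Their eigenvalue condition is $\lambda_{\min}(\Sigma^*)\ge d(K_M^2L_0\delta+\rho)+C_5d^2\delta^2$ with $C_5>0$, which implies (A.6). Thus nothing is lost, and the term in $d^2\delta^2$ is not needed.

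\item \textbf{Other distributions:} The samples enter only through the event $\|\Sn-\Sigma^*\|_\infty\le\delta$. Any tail bound for this event can be combined with Proposition~\ref{prop:det} below.
\end{enumerate}

\section{Discussions and Extension}

\subsection{A Weaker Incoherence Condition}

The same proof works if (A.4) and (A.5) are replaced by
\begin{itemize}
\item[(A.4$'$)] $K_{SR}<1$ and $\omega:=a_N+\dfrac{b_NK_{SS}}{1-K_{SR}}<1$.
\end{itemize}

\begin{corollary}\label{cor:weak}
Theorem~\ref{thm:main} holds with (A.4$'$) in place of (A.4) and (A.5), and with \eqref{eq:tuning} replaced by
\[
\gamma:=\frac{2(1+\omega)}{1-\omega}\,\delta,\qquad\eta:=\frac{K_{SS}(\gamma+2\delta)}{1-K_{SR}}.
\]
\end{corollary}

\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Condition (A.5) gives $4K_{SS}(1-\alpha)<\alpha$, so (A.4) and (A.5) together imply $\omega<1-2\alpha/3$. The new condition also does not change when the data are rescaled. Multiplying $\Sigma_M^*$ by $t$ fixes $a_N$, $K_{SR}$ and $b_NK_{SS}$, but multiplies $K_{SS}$ by $t^{-2}$. So if $a_N>0$, conditions (A.4) and (A.5) cannot both hold for small $t$, while (A.4$'$) is unaffected.

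\subsection{Sparse Inverse Covariance Estimation}

If $\Sigma_R^*=0$, then (A.4$'$) reads $a_N<1$, which is the incoherence condition of~\cite{RWRY}. In this case, Step~3 of Appendix~\ref{app:det} shows that $0\in\partial F(\hJ)$, without using (A.6). Hence $\hJ$ is the unique minimizer of the strictly convex function $F$ over all $J\succ0$. This gives the entrywise bound and sign consistency of the graphical lasso at $n=\Omega(d^2\log p)$, again without a fixed point theorem.

\section{Proof Outline}

Conditions (A.4), (A.5) and \eqref{eq:n} serve to verify the three scalar inequalities in the following deterministic statement.

\begin{proposition}\label{prop:det}
Assume (A.0)--(A.3). Let $\delta,\gamma,\eta$ be any positive numbers with
\begin{align}
K_Md\eta+K_M^3d\eta^2/\delta&\le1,\label{eq:B1}\\
K_{SS}(\gamma+2\delta)+K_{SR}\,\eta&\le\eta,\label{eq:B2}\\
2\delta+a_N(\gamma+2\delta)+b_N\,\eta&\le\gamma.\label{eq:B3}
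\end{align}
Let $\lambda=\lambda^*+\eta$ and define $\rho$ by~\eqref{eq:rho}. If $\|\Sn-\Sigma^*\|_\infty\le\delta$, $(\Sigma_R^*)_{\min}>\rho$ and (A.6) hold, then so do all the conclusions of Theorem~\ref{thm:main}.
\end{proposition}

The proof, given in Appendix~\ref{app:det}, takes place in the box
\begin{equation}\label{eq:box}
\cB:=\bigl\{J_M^*+\Delta:\ \Delta=\Delta^T,\ \ \|\Delta_S\|_\infty\le\eta,\ \ \Delta_R=\eta s_R,\ \ \Delta_N=0\bigr\}.
\end{equation}
It has one step for each inequality. By~\eqref{eq:B1}, linearizing the matrix inverse on $\cB$ costs at most $\delta$ in each entry, so the effective noise level is $2\delta$. By~\eqref{eq:B2}, the Newton step from the minimizer of $F$ over $\cB$ stays in $\cB$, and therefore vanishes. By~\eqref{eq:B3}, the resulting linear equation gives a feasible dual point with no duality gap.

\section{Conclusion}

We proved consistency of the Markov and residual estimates from one minimization over a box and one Newton step. The localization step needs only a convex objective whose gradient is entrywise close to an affine map on the box. It may therefore also shorten the analysis of other estimators that is now based on fixed point theorems, such as those with latent variables.

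\appendix
\section*{Appendix}

\section{Duality Between Programs}

\begin{lemma}\label{lem:dual}
Let $\hJ$ be feasible for~\eqref{eq:primal} and let $(\hJ^{-1},\hR)$ be feasible for~\eqref{eq:dual}. If
\begin{equation}\label{eq:slack}
\langle\hJ^{-1}-\hR-\Sn,\,\hJ\rangle=\gamma\|\hJ\|_{1,\off}
\qquad\text{and}\qquad
\langle\hR,\hJ\rangle=\lambda\|\hR\|_{1,\off},
\end{equation}
then they are the unique solutions of the two programs.
\end{lemma}

\begin{proof}
Drop the constraint $\Sigma_M-\Sigma_R\succ0$. This suffices, because the given pair satisfies it. For any feasible $J$ and $(\Sigma_M,\Sigma_R)$,
\[
p+\log\det\Sigma_M+\log\det J\ \le\ \langle\Sigma_M,J\rangle\ \le\ \langle\Sn,J\rangle+\gamma\|J\|_{1,\off}+\lambda\|\Sigma_R\|_{1,\off}.
\]
The first inequality is $1+\log t\le t$, summed over the eigenvalues of $J^{1/2}\Sigma_MJ^{1/2}$. It is tight exactly when $\Sigma_M=J^{-1}$. The second follows from the constraints on writing $\Sigma_M=\Sn+(\Sigma_M-\Sigma_R-\Sn)+\Sigma_R$.

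So the dual objective is at most $F(J)-p$. By~\eqref{eq:slack}, equality holds at the given points, which are therefore optimal. Any other solution of either program also gives equality when paired with the given solution of the other. This forces $J=\hJ$ and $\Sigma_M=\hJ^{-1}$. With $\Sigma_M$ fixed, each off-diagonal entry of $\Sigma_R$ ranges over an interval, and its only optimal value is the point of that interval closest to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

Write $\Sigma:=\Sigma_M^*$, so that $\opn{\Sigma}_2\le K_M$.

\paragraph{Step 1: Linearization on the box.} Let $J=J_M^*+\Delta\in\cB$. Each column of $\Delta$ has at most $d$ nonzero entries, of size at most $\eta$. Hence $\opn{\Delta}_2\le d\eta$, and~\eqref{eq:B1} gives
\[
\lambda_{\min}(J)\ge1/K_M-d\eta\ge K_M^2d\eta^2/\delta>0.
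\]
By~\eqref{eq:clip}, $J$ is therefore feasible for~\eqref{eq:primal}, and it equals $\lambda s$ on $R$. Substituting $J^{-1}=\Sigma-J^{-1}\Delta\Sigma$ into the right side of $J^{-1}=\Sigma-\Sigma\Delta J^{-1}$ gives
\begin{equation}\label{eq:inv}
J^{-1}=\Sigma-\Sigma\Delta\Sigma+Q,\qquad Q:=(\Delta\Sigma)^TJ^{-1}(\Delta\Sigma)\succeq0.
\end{equation}
The columns of $\Delta$ have Euclidean norm at most $\sqrt d\,\eta$, so those of $\Delta\Sigma$ have norm at most $K_M\sqrt d\,\eta$. Thus $\|Q\|_\infty\le K_M^2d\eta^2/\lambda_{\min}(J)\le\delta$. With $H:=Q-(\Sn-\Sigma^*)$, we obtain
\begin{equation}\label{eq:lin}
W:=J^{-1}-\Sn-\Sigma_R^*=H-\Sigma\Delta\Sigma,\qquad\|H\|_\infty\le2\delta.
\end{equation}

\paragraph{Step 2: The Newton step vanishes.} The function $F$ is continuous on the compact convex set $\cB$. Let $\hJ$ minimize it there. From now on, $\Delta,Q,H,W$ refer to $J=\hJ$. By (F.1), there is a subgradient $Z$ of $\|\cdot\|_{1,\off}$ at $\hJ$ such that $V:=\Sn-\hJ^{-1}+\gamma Z$ satisfies
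\begin{equation}\label{eq:vi}
\langle V,\,J'-\hJ\rangle\ge0\qquad\text{for all }J'\in\cB.
\end{equation}
Put $u:=H_S-\gamma Z_S$, so that $\|u\|_\infty\le\gamma+2\delta$. Since $\Sigma_R^*$ vanishes on $S$, equation~\eqref{eq:lin} gives $V_S=\Gamma_{SS}\Delta_S+\eta\Gamma_{SR}s_R-u$, that is,
\begin{equation}\label{eq:newton}
\Delta_S-\Gamma_{SS}^{-1}V_S=\Gamma_{SS}^{-1}u-\eta\,\Gamma_{SS}^{-1}\Gamma_{SR}s_R.
\end{equation}
Let $J'$ be obtained from $\hJ$ by subtracting $\Gamma_{SS}^{-1}V_S$ from the entries in $S$. It is symmetric, because $V$ is symmetric and $\Gamma_{SS}$ commutes with the swap $(i,j)\mapsto(j,i)$. By~\eqref{eq:B2}, the right side of~\eqref{eq:newton} has $\ell_\infty$ norm at most $\eta$, so $J'\in\cB$. Now~\eqref{eq:vi} reads
\[
-V_S^T\,\Gamma_{SS}^{-1}V_S\ge0.
\]
Since $\Gamma_{SS}\succ0$, we conclude that $V_S=0$.

\paragraph{Step 3: The dual point.} Equation~\eqref{eq:newton} is now a formula for $\Delta_S$. Inserting it in~\eqref{eq:lin} gives, for $T\in\{R,N\}$,
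\[
W_T=H_T-\Gamma_{TS}\Gamma_{SS}^{-1}u-\eta\,(\Gamma_{TR}-\Gamma_{TS}\Gamma_{SS}^{-1}\Gamma_{SR})s_R,
\]
and hence $\|W_T\|_\infty\le2\delta+a_T(\gamma+2\delta)+b_T\eta$. By~\eqref{eq:rho} and~\eqref{eq:B3},
\[
\|W_R\|_\infty\le\rho-\gamma,\qquad\|W_N\|_\infty\le\gamma.
\]
Define $\hR$ to be $\Sigma_R^*+W-\gamma s$ on $R$, and zero elsewhere. Then $\|\hR-\Sigma_R^*\|_\infty\le\rho<(\Sigma_R^*)_{\min}$, so $\sign(\hR)=s$. As $\hJ=\lambda s$ on $R$, the second equality in~\eqref{eq:slack} holds.

The matrix $\hJ^{-1}-\hR-\Sn$ equals $\gamma Z$ on $S$, because $V_S=0$. It equals $\gamma s$ on $R$, and it equals $W$ on $N$, where $\hJ$ vanishes. So it is $\gamma$ times a subgradient of $\|\cdot\|_{1,\off}$ at $\hJ$. This gives the first equality in~\eqref{eq:slack} and the entrywise constraints of~\eqref{eq:dual}. For the remaining constraint, recall that $R$ has at most $d$ elements in each row. By~\eqref{eq:inv} and (A.6),
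\[
\hJ^{-1}-\hR\ \succeq\ \Sigma^*-\Sigma\Delta\Sigma-(\hR-\Sigma_R^*)\ \succeq\ \bigl(\lambda_{\min}(\Sigma^*)-K_M^2d\eta-d\rho\bigr)I\ \succ\ 0.
\]
By Lemma~\ref{lem:dual}, $\hJ$ and $(\hJ^{-1},\hR)$ are the unique solutions. The claims about $\hR$ were shown above, and those about $\hJ$ hold because $\hJ\in\cB$. \qed

\subsection{Proof of the Theorem}\label{app:thm}

We check the hypotheses of Proposition~\ref{prop:det}.

\paragraph{The three inequalities.} Condition~\eqref{eq:n} says that $d\delta(K_ML+K_M^3L^2)\le1$, which is~\eqref{eq:B1}. By~\eqref{eq:tuning}, $\eta=2K_{SS}(\gamma+\delta)+2K_{SR}\eta$, which gives~\eqref{eq:B2}. Next, $K_{SR}<1/4$ gives $\eta\le4K_{SS}(\gamma+\delta)$, so by (A.5),
\[
(1-\alpha)\eta\le4K_{SS}\bigl((1-\alpha)\gamma+\delta\bigr)=4K_{SS}\,\frac{m-(m-1)\alpha}{\alpha}\,\delta\le(m-4)\delta=\alpha\gamma-4\delta.
\]
By (A.4), the left side of~\eqref{eq:B3} is thus at most $4\delta+(1-\alpha)\gamma+(1-\alpha)\eta\le\gamma$.

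\paragraph{The sampling error.} We first note that $\delta\le\sigma$. Indeed, $\Sigma_M^*$ and $\Sigma^*$ have the same diagonal, so $K_M\ge\sigma$, and $\sigma^2$ is a diagonal entry of $\Gamma_{SS}$. Since $(A^{-1})_{kk}\ge1/A_{kk}$ for $A\succ0$, we get $L\ge K_{SS}\ge\sigma^{-2}$. Then~\eqref{eq:B1} gives $\delta\le1/(K_ML)\le\sigma$.

Let $X\sim\mathcal{N}(0,\Sigma^*)$, fix $i\le j$, and let $v_\pm$ be the variances of $X_i\pm X_j$, so that $v_++v_-\le4\sigma$. The identity $4xy=(x+y)^2-(x-y)^2$ gives
\[
4(\Sn_{ij}-\Sigma^*_{ij})=v_+(U_+-1)-v_-(U_--1),
\]
where each $nU_\pm$ has the $\chi^2_n$ distribution, and the second term is absent if $i=j$. By (F.2) with $t=\delta/\sigma$,
\[
\mathbb{P}\bigl[\,|\Sn_{ij}-\Sigma^*_{ij}|>\delta\,\bigr]\le4e^{-n\delta^2/(8\sigma^2)}\le p^{-\tau}.
\]
There are fewer than $p^2$ pairs $i\le j$, so $\|\Sn-\Sigma^*\|_\infty\le\delta$ with probability greater than $1-p^{2-\tau}$. \qed

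\section{Proof of Corollary~\ref{cor:weak}}\label{app:cor}

The choice of $\eta$ makes~\eqref{eq:B2} an equality. The left side of~\eqref{eq:B3} becomes $2\delta+\omega(\gamma+2\delta)$, which equals $\gamma$. Inequality~\eqref{eq:B1} is again~\eqref{eq:n}. Since $L\ge K_{SS}$, the bound on the sampling error in Appendix~\ref{app:thm} is unchanged, and Proposition~\ref{prop:det} applies. \qed

\end{document}
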